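# Online Stochastic Allocation of Reusable Resources with Unknown and Long Usage Durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider max-min allocation of reusable resources to i.i.d. customers. Neither the customer distribution nor the resource-specific usage laws are known, and one use may last for the whole horizon. For every class of laws without sharp spikes at long durations, we show that near-optimal allocation is equivalent to forecasting the tail of the law from early, censored returns. The equivalence holds up to polynomial changes in the accuracy, a factor linear in the number of resources, and logarithms.

We then determine the minimax loss against the fluid benchmark for three nested classes. Let $\gamma$ be a lower bound on the capacities and the benchmark. Fix the numbers of objectives and of resources (at least three), and let the horizon satisfy $\gamma^2\le T\le\gamma^{O(1)}$. The loss is $\tilde\Theta(\gamma^{-1/(4K)})$ for mixtures of a fixed number $K$ of geometric laws. It is $(\ln\gamma)^{-1+o(1)}$ for arbitrary mixtures of geometric laws, and it is bounded away from zero for laws with nonincreasing hazard rate. The last two lower bounds already hold for one resource and two fare classes with known arrival probabilities.

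## I. Introduction

A decision maker (DM) who lends out a reusable unit gives it up for a random time. Zhang and Cheung [1] studied this problem with several objectives and with customers drawn from an unknown distribution. Their policy loses an $O(\epsilon)$ fraction of the fluid optimum once the capacities and the optimum are of order $\epsilon^{-2}$, up to logarithms. This matches the rate of Devanur et al. [2] for non-reusable resources.

That guarantee needs usage laws that are known and durations that are short relative to the horizon. Short durations can be learned by waiting. Long ones cannot, and they can dominate the load: in cloud traces, a small number of long-running virtual machines account for most core-hours [3]. The DM then has to commit capacity before seeing any of the long uses end. We ask when near-optimality survives in a model with the following features.

1. *Several objectives and heterogeneous customers*, as in [1].
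2. *Unknown demand.* The type distribution is unknown and may have infinite support.
3. *Long usage.* Durations may be heavy-tailed, comparable to the horizon, or infinite.
4. *Unknown usage.* The DM knows only a class that contains the laws, and watches units come back.

Earlier near-optimal policies use information that feature 4 removes. The laws are known in [1], [4], the durations are known in [5], and each customer's expected resource-time is revealed in [6]. Jia, Shi and Shen [7] learn service rates in a Markovian model, with regret measured as the horizon grows. Under adversarial arrivals, the myopic policy and Ranking ignore the laws and achieve constant ratios in assortment and matching problems [8], [9]. We know of no earlier near-optimality result, or matching lower bound, that combines features 3 and 4.

On the statistical side, the closest work is by Brown and Grabovsky [10], who found the exact stability exponent for extrapolating a completely monotone function. A logarithmic limit on the range of extrapolation also appears in the unseen-species problem [11]. Our logarithmic rate has the same analytic origin.

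Our contributions are the following.

- *An equivalence.* Under a regularity condition, any forecaster for the tail of the usage law yields a near-optimal policy for the general model. Conversely, near-optimal policies for three-resource systems with known demand yield a forecaster (Theorem 1).
- *Rates.* Fix the numbers of resources and objectives, and let the horizon be polynomial in the capacity. Loss $\epsilon$ requires capacity $\tilde\Theta(\epsilon^{-4K})$ for mixtures of $K$ geometric laws, and $\exp(\tilde\Theta(1/\epsilon))$ for arbitrary mixtures. For nonincreasing hazard rates and small $\epsilon$, no capacity is enough (Theorem 2).

Section II sets up the model. Section III gives the main results and the algorithm, and Section IV gives the lower-bound constructions. Proofs are in the Appendix.

## II. Model

**Notation.** Reward types form a finite set $\mathcal I_r$ and resources a finite set $\mathcal I_c$. Put $m=|\mathcal I_c|$ and $|\mathcal I|=|\mathcal I_r|+m$. Resource $i$ has capacity $c_i$.

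In each period $t\in[T]$, a type $j(t)$ is drawn independently from a distribution $p$ on a countable set. The DM picks an action $k(t)$ from a finite set. This produces rewards $W_i(t)\in[0,1]$ and resource amounts $A_i(t)\in[0,1]$. Their joint law depends only on the type $j$ and action $k$, and their means are $w_{ijk}$ and $a_{ijk}$. A null action has all outcomes zero.

The amount $A_i(t)$ is held for $D_i(t)\in\{1,2,\dots,\infty\}$ periods. Durations are independent of one another and of the types and outcomes. As in [1], their law depends only on the resource. We identify a law with its survival function and write
$$S_i(u)=\Pr(D_i>u),\qquad d_i(t)=\sum_{u=0}^{t-1}S_i(u)=\mathbb E\min(D_i,t).$$
Note that $d(u)/u$ is nonincreasing and $S(u)\le d(u)/u$. A policy must satisfy, almost surely,
$$\sum_{s\le t}A_i(s)\mathbf 1\{D_i(s)>t-s\}\le c_i\qquad\text{for all } i,t.$$
Its reward is $R=\min_{i\in\mathcal I_r}\sum_tW_i(t)$.

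**Model uncertainty and dynamics.** The DM knows $T$ and the capacities, but not $p$. Each $S_i$ is either known, or known only to lie in a class $\mathcal F$. At the start of a period, the DM sees which earlier allocations have returned. It then sees the arriving type and that type's mean outcomes, acts, and observes the realized rewards and amounts.

**A tractable benchmark.** A *plan* is an array $y_{jk}(s)\ge0$ with $\sum_ky_{jk}(s)\le1$. Its usage rates and loads are
$$x_i(s)=\sum_{j,k}p_ja_{ijk}y_{jk}(s),\qquad (x_i*S_i)(t)=\sum_{s\le t}x_i(s)S_i(t-s).$$
Its value is $\min_{i\in\mathcal I_r}\sum_{s,j,k}p_jw_{ijk}y_{jk}(s)$.

Let $V(t)$ be the best value of a plan on $[t]$ with $x_i*S_i\le c_i$ for all $i$, and let $V=V(T)$. This is $T$ times the optimum of (LP-E) in [1]. Every policy induces the feasible plan $y_{jk}(s)=\Pr(k(s)=k\mid j(s)=j)$, so $\mathbb ER\le V$.

The *regret* of a policy is $V-\mathbb ER$, and its *loss* is $1-\mathbb ER/V$. An instance has *scale* $\gamma$ if $V\ge\gamma$ and every $c_i\ge\gamma$. This forces $T\ge\gamma$.

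For $\epsilon\in(0,1/2]$ we put
$$\tau=\lceil\epsilon T\rceil,\qquad \ell=\log_2(2/\epsilon),\qquad L=\ln(|\mathcal I|T/\epsilon).$$
Constants $C$ are absolute, and constants $C_K$ depend only on $K$. Both may change between occurrences.

**Assumption 1 ($B$-regularity).** For some $B\ge1$, each law satisfies $u^2\Pr(D=u)\le B\,d(u)$ for $\tau<u\le T$.

The assumption does not limit the length of durations. It holds with $B=2$ whenever $\Pr(D=u)$ is nonincreasing over finite $u$, because $d(u)\ge\sum_{v\le u}v\Pr(D=v)$. It also holds whenever $D\in[\tau]\cup\{\infty\}$. For bounded $B$, it excludes spikes such as $D\equiv T/2$.

**Lemma 1.** *Let $x\ge0$ be supported on $[T]$, with $x*S\le c$. Then any $n$ consecutive periods carry $x$-mass at most $2cn/d(n)$. Moreover, for $t,v\in[T]$,*
$$\sum_{u\ge v}x(t-u)\,\frac{d(u)}u\le2c\log_2\frac{2T}v.$$

**Lemma 2.** *Under Assumption 1, for $\tau\le v<T$,*
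$$V(T-v)\ge\Big(1-4B\,\frac vT\log_2\frac{2T}v\Big)V.$$

**Applications.** The model covers admission control, matching and assortment planning as in [1]. We study three nested classes of laws, all of them 2-regular.

- **Finite mixtures $\mathcal M_K$.** Here $S(u)=\int q^u\mu(dq)$, where $\mu$ is a probability measure on $[0,1]$ with at most $K$ atoms. This describes $K$ hidden modes of memoryless use. The point $q=1$ is non-reusable consumption.
- **All mixtures $\mathcal M_\infty$.** Here $\mu$ is arbitrary. This class contains the Pareto laws $(1+u/b)^{-a}$ and the Weibull laws of shape at most one. Such mixtures are a standard model of long tails [12].
- **Nonincreasing hazard rates $\mathcal D$.** Here $\Pr(D=u\mid D\ge u)$ is nonincreasing in $u$.

## III. Online algorithm and performance analysis

**Main results.** A *censored duration* is a copy of $\min(D,\tau+1)$. The *forecasting complexity* $\Gamma_{\mathcal F}(\delta)$ is the infimum of the numbers $\Gamma\ge0$ with the following property. For each $1\le N\le\tau$ and $\tau<u<T$, some possibly randomized estimator $\tilde S(u)$, based on $N$ independent censored durations, satisfies
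$$\Pr\Big(|\tilde S(u)-S(u)|\le\delta\,\frac{d(u)}u+\frac\Gamma N\Big)\ge\frac34\qquad\text{for all }S\in\mathcal F.$$
This quantity also depends on $T$ and $\epsilon$. It involves no customers, rewards or capacities.

**Theorem 1.** *Suppose that all laws, including those in $\mathcal F$, are $B$-regular.*

*(a) Let $\delta\ge\epsilon$. On every instance of scale*
$$\gamma\ge C\,mL^2\epsilon^{-2}\big(\Gamma_{\mathcal F}(\delta)+1/\epsilon\big),\tag{1}$$
*Algorithm 1 is always feasible. With probability at least $1-\epsilon$ it earns*
$$R\ge\big(1-C(B\epsilon\ell^2+\delta\ell)\big)V.$$

*(b) Let $\epsilon\le1/256$ and $1\le c\le\epsilon^2T/400$. Consider the single-objective systems of scale $c$ with horizon in $(\tau,T]$, known $p$, and three resources, two of which have known laws in $\mathcal M_1$. Suppose each such system has a policy with loss at most $\epsilon/400$ for every choice of the remaining law from $\mathcal F$. Then*
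$$\Gamma_{\mathcal F}(CB\epsilon^{1/4})\le Cc\,\epsilon^{-1/4}\ln T.$$

Thus, if capacity $c$ suffices for the small systems in (b), Algorithm 1 has loss $O(B\epsilon^{1/4}\ell)$ on all instances of scale $CmL^3\epsilon^{-3}c$. For our three classes there is no such polynomial gap.

**Theorem 2.** *The upper bounds below hold for all instances whose laws lie in the stated class. The lower bounds hold for all sufficiently large $\gamma$ (depending on $K$ in (i)) and all $T\ge\gamma^2$. They use single-objective instances of scale $\gamma$ with known $p$ and all laws in the class.*

*(i) For $\mathcal M_K$, scale $\gamma\ge C_KmL^3\epsilon^{-4K}$ suffices for loss $C\epsilon\ell^2$. Every policy has loss at least $\gamma^{-1/(4K)}/C_K$ on some instance with three resources.*

*(ii) For $\mathcal M_\infty$, scale $\gamma\ge mL^3(1/\epsilon)^{C/\epsilon}$ suffices for loss $C\epsilon\ell^2$. Every policy has loss at least $1/(C\ln\gamma\,\ln\ln\gamma)$ on some instance with one resource and two fare classes.*

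*(iii) For $\mathcal D$, every policy has loss at least $1/C$ on some instance with one resource and two fare classes.*

For fixed $K$ and $|\mathcal I|$, with $m\ge3$ and $\gamma^2\le T\le\gamma^{O(1)}$, the minimax losses are as follows.

| Usage laws | Minimax loss |
|---|---|
| $\mathcal M_K$ | $\gamma^{-1/(4K)}$, up to powers of $\ln\gamma$ |
| $\mathcal M_\infty$ | $1/\ln\gamma$, up to powers of $\ln\ln\gamma$ |
| $\mathcal D$ | $\Theta(1)$ |

A DM who knows $p$ and the laws can follow a slightly thinned optimal plan and lose only $\tilde O(\gamma^{-1/2})$. The rates in the table therefore measure the cost of learning.

We do not know whether the linear dependence on $m$ in (1) is necessary. For short, known durations, the capacity requirement of [1] is smaller than (1).

**High-level description and comparison against [1].** The policy of [1] tracks a steady-state LP. With long durations that LP can be a constant factor below $V$, so we track the time-varying benchmark itself.

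The main new difficulty is that a duration is observed only by lending a unit. Lending one resource may require lending others, and none of them may come back. The amount that can safely be lent thus depends on the tails that we are trying to learn.

We handle this with two rounds of probing. The first risks only an $\epsilon$ fraction of each capacity and gives a rough forecast. That forecast sets safe budgets for the second round, which gives an accurate one.

**A multistage online algorithm.** The algorithm uses three subroutines.

**Step 1:** *Probe.* This subroutine runs for $\tau$ periods. Its input is a set of at most $2m$ *accounts*. Account $e$ belongs to a resource $i(e)$ and has a limit $b_e$. Each amount of resource $i$ lent during the run is charged to every account of $i$. There are two kinds of account:

- A *revolving* account drops a charge when the amount returns. For it, put $d_e=d_{i(e)}(\tau)$.
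- A *permanent* account keeps all charges. For it, put $d_e=\tau$.

The periods are dealt in rotation to the $m$ resources, which we call *targets*. Each target keeps its own share of each account $e$, split into $H=\lceil\log_2(2mT^2)\rceil+1$ *tiers* of size $b_e'=b_e/(mH)$. Tier $h\in\{0,\dots,H-1\}$ has price $\pi_h=2^h/(2mT)$. A tier is *full* when its balance exceeds $b'_e-1$.

In a period $t$ of target $i$, let $\pi_e(t)$ be the price of the lowest tier of $e$ that is not full. The DM picks an action that maximizes
$$a_{i,j(t),k}-\sum_e\pi_e(t)\,a_{i(e),j(t),k},\tag{2}$$
and charges the realized amounts to those tiers. If all tiers of some account are full, the target stops and plays null from then on. Geometric prices of this kind go back to [13]. The subroutine uses neither $p$ nor the laws.

**Lemma 3.** *Probe never exceeds an account limit. Suppose that every $b_e\ge CmL^2$, and let $N_i$ count the periods of the run with $A_i(t)>0$. Let $\bar x$ be the usage rates of a one-period plan with $\bar x_{i(e)}d_e\le b_e$ for all $e$. With probability at least $1-\epsilon/10$,*
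$$\tau\bar x_i\le CmL\,(N_i+L)\qquad\text{for all }i\in\mathcal I_c.$$

**Step 2:** *Forecast.* After $\tau$ further periods, the DM has $N=N_i$ censored durations of resource $i$. Let $\kappa=CL(\Gamma_{\mathcal F}(\delta)+1/\epsilon)$.

For $u\le\tau$, let $\tilde S_i(u)$ be the empirical survival function. For $u>\tau$, split the data into $g=\Theta(L)$ groups of size $\lfloor N/g\rfloor$. Apply to each group an estimator from the definition of $\Gamma_{\mathcal F}(\delta)$, and let $\tilde S_i(u)$ be the median. If $N<g$, use $0$ instead.

Output $\hat S_i=\tilde S_i+\kappa/N$, clipped to $[0,1]$. If $N=0$, output $\hat S_i\equiv1$. For a known law, output $S_i$.

Define $\Delta_i(u)=S_i(u)$ for $u\le\tau$, and $\Delta_i(u)=d_i(u)/u$ for $u>\tau$.

**Lemma 4.** *With probability at least $1-\epsilon/10$, for all $i$ and all $0\le u<T$,*
$$-\delta\Delta_i(u)\le\hat S_i(u)-S_i(u)\le\delta\Delta_i(u)+\min(1,2\kappa/N_i).$$

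**Step 3:** *Plan.* This subroutine plans the periods after $11\tau$. It uses the reduced capacities
$$\hat c_i(t)=c_i\Big(1-\frac{2\tau}{t-3\tau}\Big)\in[3c_i/4,\,c_i],$$
which leave room for probes that are still out. Let $\hat V$ be the best value of a plan on $(11\tau,T]$ with $x_i*\hat S_i\le\hat c_i$ for all $i$. We learn such a plan from $\tau$ fresh types $j_1,\dots,j_\tau$. The method is adaptive weighing as in [1], [2], with the weights replayed at random as in [6].

Fix an integer guess $v\in[\gamma/4,T]$. For a *schedule* $\mathbf k=(k_s)_{11\tau<s\le T}$, put
$$g_{(i,t)}(j,\mathbf k)=\frac{\sum_{s\le t}a_{ijk_s}\hat S_i(t-s)}{\hat c_i(t)}\quad(i\in\mathcal I_c),\qquad g_i(j,\mathbf k)=\frac{\sum_sw_{ijk_s}}v\quad(i\in\mathcal I_r).$$
Give the sign $\sigma_e=+1$ to indices $e=(i,t)$, and $\sigma_e=-1$ to indices $e\in\mathcal I_r$. Let $\eta=\epsilon\gamma/(4T)$ and $\phi^1_e=1$. For $n=1,\dots,\tau$, let $\mathbf k^n(j)$ minimize $\sum_e\sigma_e\phi_e^ng_e(j,\mathbf k)$. This minimization separates over periods. Then update
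$$\phi_e^{n+1}=\phi_e^n\big(1+\eta\sigma_e(g_e^n-1)\big),\qquad g_e^n=g_e(j_n,\mathbf k^n(j_n)).$$

Let $\bar g_e=\frac1\tau\sum_ng^n_e$. The guess *passes* if $\sigma_e(\bar g_e-1)\le6\epsilon$ for all $e$. For the largest passing guess, output the following plan: in period $s$, draw $n\in[\tau]$ uniformly and play $k_s^n(j)$. If no guess passes, output the null plan.

**Lemma 5.** *Suppose that $\gamma\ge CL/\epsilon^3$ and $\hat V\ge\gamma/2$. With probability at least $1-\epsilon/10$, the output plan has value at least $(1-C\epsilon)\hat V$ and satisfies $x_i*\hat S_i\le(1+C\epsilon)\hat c_i$ for all $i$.*

> **Algorithm 1.** Divide the first $11\tau$ periods into blocks of length $\tau$. Let $C_1$ be a large absolute constant.
>
> 1. In block 1, run Probe with one revolving account of limit $\epsilon c_i$ per resource.
> 2. Play null in block 2. Run Forecast, and let $\hat d_i$ be the sum of its output over $0\le u<T$.
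> 3. In block 3, run Probe with two new accounts per resource: a revolving one of limit $c_i/2$, and a permanent one of limit $M_i=\tau c_i/(2\hat d_i)$.
> 4. Play null in block 4. Run Forecast on the data of block 3 to obtain $\hat S_i$.
> 5. Play null in blocks 5 to 11. Run Plan on the types of block 5.
> 6. In each later period, propose null with probability $\min(1,C_1\delta\ell)$, and otherwise propose the plan's action. Carry out the proposal if every resource has a free unit. Otherwise play null.

**Performance guarantee of Algorithm 1.** Lemmas 1 to 5 give Theorem 1(a). The upper bounds in Theorem 2 then follow from the next lemma.

**Lemma 6.** *If $T\ge C_K/\epsilon$, then $\Gamma_{\mathcal M_K}(\epsilon)\le C_K\epsilon^{2-4K}\ln T$. If $T\ge C/\epsilon^3$, then $\Gamma_{\mathcal M_\infty}(\epsilon)\le(1/\epsilon)^{C/\epsilon}\ln T$.*

## IV. Lower bounds

**From a policy to a test.** Let $\epsilon$ and $c$ be as in Theorem 1(b). For $\tau<t\le T$ and $2c\le\theta\le t$, the system $\mathcal G(t,\theta)$ has horizon $t$ and three resources of capacity $c$. Resource 1 has the unknown law, resource 2 is non-reusable, and $S_3(u)=(1-1/t)^u$. Each period brings one of two kinds of customer, or nobody.

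- A *main* customer arrives with probability $c/\theta$. Serving one takes a unit of resource 1 and $\theta/t$ of resource 2, and pays $\theta/t$.
- A *side* customer arrives with probability $1/2$. Serving one takes a unit of resource 3. Option I also takes $\epsilon$ of resource 2 and pays $1$. Option II takes nothing more and pays $1-\epsilon/2$.

Resource 3 should be filled at once. The right option depends on whether the main customers will eventually exhaust resource 2, and that depends on the tail of the unknown law. Call the law *fast* if $d(t)\le\theta$. Call it *slow* if $d(t)\ge\theta+2\epsilon t$ or $\theta\le(1-2\sqrt\epsilon)\,d(t)$.

**Lemma 7.** *The system $\mathcal G(t,\theta)$ has scale $c$ under every law. Each policy for it yields a test of fast against slow that reads $\lfloor10c\tau/\theta\rfloor$ censored durations. The test errs with probability at most $1/5$ on every fast or slow law under which the policy has loss at most $\epsilon/400$.*

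**A single resource.** For the two larger classes, admission control with one resource is already hard.

**Lemma 8.** *Let $T\ge4c$ and $n\in[T]$. Let $S^-$ and $S^+$ be laws that are at least $1/4$ on $[0,T]$, with $d^+(T)-d^-(T)\ge\zeta T>0$. Suppose the two laws of $\min(D,n+1)$ are within total variation distance $1/(8c)$. Then there is a system of scale $c$, with one resource and two fare classes, on which every policy has loss at least $\zeta n/(128T)$ under one of the two laws.*

## Appendix

We use one concentration bound throughout. Let $Z_1,\dots,Z_n\in[0,b]$ be adapted, with conditional means $\mu_s$, and let $\lambda\in(0,1]$. With probability at least $1-2e^{-z}$,
$$\Big|\sum_sZ_s-\sum_s\mu_s\Big|\le\lambda\sum_s\mu_s+\frac{bz}\lambda.\tag{3}$$
Indeed, $e^x\le1+x+x^2$ on $[-1,1]$. So the conditional mean of $e^{\pm\lambda(Z_s-\mu_s)/b}$ is at most $e^{\lambda^2\mu_s/b}$, and Markov's inequality applies.

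With $z=CL$, the bound holds for $(|\mathcal I|T)^{O(1)}$ sequences at once. We write "w.h.p." for such events, with $C$ large enough to meet the stated failure probabilities. When durations appear in $Z_s$, we use the filtration that reveals each duration just after its amount is lent.

### A. Proof of Lemma 1

The load does not increase after $T$, so it is at most $c$ at all times. Sum it over the $2n-1$ periods that begin with the given window. Each unit of mass in the window contributes at least $d(n)$, which proves the first claim.

On $n\le u<2n$ we have $d(u)/u\le d(n)/n$. So this range contributes at most $2c$ to the second sum. At most $\log_2(2T/v)$ such ranges cover $[v,T)$. ∎

### B. Proof of Lemma 2

Let $y$ be optimal for $V(T)$. On $[T-v]$, define
$$y'(s)=\frac{T-v-s}T\,y(s)+\frac sT\,y(s+v).$$
Period $s$ of $y$ receives total weight $[(T-v-s)^++(s-v)^+]/T\ge1-2v/T$. So $y'$ has value at least $(1-2v/T)V$.

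Fix a resource and a time $t\le T-v$, and let $z=x*S$ be the load of $y$. The first part of $y'$ has load
$$\frac{T-v-t}Tz(t)+\frac1T\sum_{s\le t}(t-s)x(s)S(t-s).$$
The second part has load $\frac1T\sum_{s\le t+v}(s-v)^+x(s)S(t+v-s)$. Since $(s-v)^+\le t-(t-s)^+$ in this range, that is at most
$$\frac tTz(t+v)-\frac1T\sum_{s\le t}(t-s)x(s)S(t+v-s).$$
The total is at most
$$\Big(1-\frac vT\Big)c+\frac1T\sum_{u\ge0}u\,x(t-u)\,[S(u)-S(u+v)].$$

The terms with $u<v$ contribute at most $vc/T$. For $v\le u<t$, Assumption 1 gives $S(u)-S(u+v)\le vB\,d(u)/u^2$. By Lemma 1, the load is at most $c\,(1+2B\frac vT\log_2\frac{2T}v)$. Dividing $y'$ by this factor proves the lemma. ∎

### C. Proof of Lemma 3

A charge is at most $1$ and goes to a tier that is not full. So no tier exceeds its size, and no account exceeds its limit.

Fix a target $i$, and let $P$ be its set of periods. Then $|P|\ge\tau/m-1$. Let $U(t)\in[0,1]$ be the maximum in (2), or $0$ once the target has stopped. Let $q_{eh}$ be the sum of the *mean* amounts charged to tier $h$ of account $e$, and put $\Pi=\sum_{e,h}\pi_hq_{eh}$. Then
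$$Q:=\sum_{t\in P}a_{i,j(t),k(t)}=\sum_{t\in P}U(t)+\Pi\le T.$$
The top price is at least $T$, so $q_{e,H-1}\le1$. By (3), w.h.p. each top tier receives a total amount $O(L)$. This is less than $b_e'-1$, because $H=O(L)$. Hence the target never stops.

Let $n_{eh}$ count the periods of $P$ at whose start tier $h$ of $e$ is full. A charge of duration $D$ is present in at most $\min(D,\tau)/m$ later periods of $P$. For a permanent account, read $D=\infty$. Sum the tier's balance over the $n=n_{eh}$ periods in which it is full. This gives
$$\frac{nb_e'}2\le\sum_{\text{charges}}A\,\min\Big(\frac{\min(D,\tau)}m,\,n\Big)\le\frac{2q_{eh}d_e}m+O(L)\,n.$$
The second inequality holds w.h.p. for all $n\le\tau$ at once, by (3). Since $b'_e$ is a large multiple of $L$, we obtain $n_{eh}\le8Hq_{eh}d_e/b_e$.

If $\pi_e(t)=\pi_{h+1}$, then tier $h$ is full. Using $\bar x_{i(e)}\le1$ and $\bar x_{i(e)}d_e\le b_e$, we get
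$$\sum_e\bar x_{i(e)}\sum_{t\in P}\pi_e(t)\le\sum_e\bar x_{i(e)}\Big(\pi_0|P|+2\sum_h\pi_hn_{eh}\Big)\le1+16H\Pi.$$

Given the past, the mean of $U(t)$ is at least $\bar x_i-\sum_e\pi_e(t)\bar x_{i(e)}$, by comparison with the one-period plan. So (3) gives, w.h.p.,
$$|P|\bar x_i\le2\sum_{t\in P}U(t)+16H\Pi+O(L)\le16HQ+O(L).$$
Finally, $Q\le2\sum_{t\in P}A_i(t)+O(L)\le2N_i+O(L)$ w.h.p. A union bound over the targets completes the proof. ∎

### D. Proof of Lemma 4

Draw an i.i.d. sequence of durations for resource $i$ in advance. Assign the $n$-th one to the $n$-th period of the run with $A_i>0$. This does not change the law of the process. It therefore suffices to treat each fixed $N\le\tau$ and take a union bound.

For $u\le\tau$, (3) gives $|\tilde S_i(u)-S_i(u)|\le\epsilon S_i(u)+O(L/(\epsilon N))$.

For $u>\tau$ and $N\ge g$, Hoeffding's inequality shows that w.h.p. most groups are accurate. The median then has error at most $\delta\Delta_i(u)+2g(\Gamma_{\mathcal F}(\delta)+1)/N$. For $N<g$ we have $\kappa/N\ge1$.

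In every case $|\tilde S_i-S_i|\le\delta\Delta_i+\kappa/N$. Adding $\kappa/N$ and clipping gives the claim. ∎

### E. Proof of Lemma 5

All $g_e$ lie in $[0,\rho]$, where $\rho=4T/\gamma\ge1$. Hence $\eta|g_e-1|\le\epsilon$. Also $\rho L/(\epsilon\tau)\le4L/(\epsilon^2\gamma)$, which is a small multiple of $\epsilon$.

Take $v=\lfloor\hat V\rfloor$. A plan attaining $\hat V$ is a random choice of schedule with $\sigma_e(\mathbb Eg_e-1)\le0$ for all $e$. By the choice of $\mathbf k^n$, the sum $\sum_e\phi_e^n$ is a positive supermartingale. So w.h.p. $\ln\phi_e^{\tau+1}\le O(L)$ for all $e$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$\sigma_e(\bar g_e-1)\le\epsilon(\bar g_e+1)+O\Big(\frac L{\eta\tau}\Big)\le\epsilon(\bar g_e+2).$$
This guess therefore passes, and the chosen guess is at least $\hat V-1\ge(1-\epsilon)\hat V$.

For any guess, the normalized loads and rewards of its plan are $\mu_e=\frac1\tau\sum_n\mathbb E_{j\sim p}\,g_e(j,\mathbf k^n(j))$. By (3), w.h.p. $|\bar g_e-\mu_e|\le\epsilon\mu_e+\epsilon$ for all guesses and all $e$. For the chosen guess this gives $\sigma_e(\mu_e-1)\le C\epsilon$. ∎

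### F. Proof of Theorem 1(a)

The two probing rounds occupy at most $\epsilon c_i+c_i/2\le c_i$, and line 6 checks for free units. So the algorithm is always feasible.

We may assume that $B\epsilon\ell^2+\delta\ell$ is below a small absolute constant, since otherwise the claim is empty. By (1), $\tau\le2\epsilon T$. Every account limit is at least $\epsilon\gamma/2$, so Lemma 3 applies. By Lemma 1, every $x\ge0$ on $[T]$ satisfies
$$x*\Delta_i\le3\ell\max_t(x*S_i)(t)\quad\text{on }[T].\tag{4}$$

*A reference plan.* For $r\ge0$, put $v_r=(3+8\cdot2^r)\tau$. Let $y^r$ be an optimal plan for horizon $T-v_r$, shifted to start after $v_r$. If $v_r\ge T$, let it be null. Put
$$y^\circ=\tfrac34y^0+\sum_{r\ge1}2^{-r-2}y^r.$$
For $v_r<t\le v_{r+1}$, its load is at most $(1-2^{-r-2})c_i\le\hat c_i(t)$.

By Lemma 2, $y^r$ loses at most an $O(B\epsilon2^r\ell)$ fraction of $V$. The terms with $r>\ell$ have total weight at most $\epsilon$. So $y^\circ$ has value at least $(1-O(B\epsilon\ell^2))V$.

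Let $X_i=\sum_sx_i^\circ(s)$. Lemma 1 gives $X_id_i(T)\le2c_iT$. The time average of $y^\circ$ is a one-period plan with rates $X_i/T$.

*The first round.* The rates $\bar x_i=\epsilon X_i/(2T)$ meet the condition of Lemma 3. Hence $X_i\le CmL(N_i+L)/\epsilon^2$, and by (1),
$$X_i\min(1,2\kappa/N_i)\le CmL\kappa/\epsilon^2\le c_i.$$
Lemma 4, together with (4) for $x\equiv1$, gives
$$\tfrac12d_i(T)\le\hat d_i\le\tfrac32d_i(T)+T\min(1,2\kappa/N_i).$$
Thus $X_i\hat d_i\le4c_iT$, and
$$\frac{\tau X_i}{8T}\le M_i\le\frac{\tau c_i}{d_i(T)}.\tag{5}$$

*The second round.* By (5), the rates $\bar x_i=X_i/(8T)$ meet the condition of Lemma 3 for both accounts. With $N_i$ now counting second-round probes,
$$X_i\min(1,2\kappa/N_i)\le CmL\kappa/\epsilon\le\epsilon c_i.$$
Lemma 4 and (4) then give
$$x_i^\circ*\hat S_i\le\hat c_i+(3\delta\ell+\epsilon)c_i\le(1+6\delta\ell)\hat c_i.$$
Scaling $y^\circ$ down shows that $\hat V\ge(1-O(B\epsilon\ell^2+\delta\ell))V\ge\gamma/2$.

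*The learned plan.* The types of block 5 are independent of $\hat S$, so Lemma 5 applies. Let $x_i$ be the rates of its output, and let $z_i=\max_t(x_i*S_i)(t)$. Lemma 4 and (4) give
$$x_i*S_i\le(1+C\epsilon)\hat c_i+3\delta\ell z_i.$$
It follows that $z_i\le4c_i$, and then that $x_i*S_i\le(1+O(\delta\ell))\hat c_i$.

*Execution.* Fix $t>11\tau$. The first round still holds at most $\epsilon c_i$. The second round lent at most $M_i$ in total, and $S_i(t-3\tau)\le d_i(T)/(t-3\tau)$. By (3) and (5), w.h.p. it still holds at most
$$2M_iS_i(t-3\tau)+O(L)\le c_i-\hat c_i(t)+O(L).$$

Suppose that all proposals in line 6 are carried out. By (3), w.h.p. they hold at most
$$(1+\epsilon)(1-C_1\delta\ell)(1+O(\delta\ell))\hat c_i(t)+O(L/\epsilon).$$
We have $L/\epsilon\le\epsilon\gamma$. So for large $C_1$, the three amounts sum to at most $c_i-1$, for all $i$ and $t$. On this event no proposal is ever refused.

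By (3) again, each reward is w.h.p. at least $(1-O(\delta\ell))\hat V-O(L/\epsilon)$, and $L/\epsilon\le\epsilon V$. The failure probabilities sum to at most $\epsilon$. ∎

### G. Proof of Lemma 6

Let $\bar S$ be the empirical survival function, and put $\xi=C\ln T/N$. By Bernstein's inequality, with probability at least $3/4$, for all $u\le\tau$,
$$\big|\sqrt{\bar S(u)}-\sqrt{S(u)}\big|\le\tfrac12\sqrt\xi,\qquad\big|\sqrt{1-\bar S(u)}-\sqrt{1-S(u)}\big|\le\tfrac12\sqrt\xi.$$
Let $\tilde S$ be any law in the class that satisfies the same inequalities, and put $h=\tilde S-S$. On this event,
$$|h(u)|\le2\sqrt{\xi\min(S(u),1-S(u))}+\xi\qquad(u\le\tau).\tag{6}$$

Fix $u\in(\tau,T)$ and an integer $J\ge1$ with $\tau\ge4(J+1)$. The hypotheses on $T$ ensure this for the choices of $J$ below. Put $b=\lfloor\tau/(2J+2)\rfloor\ge\tau/(4J+4)$. Write $u=u_0+nb$ with $\tau/2\le u_0<\tau/2+b$. Then $u_0+Jb\le\tau$ and $J<n\le8J/\epsilon$.

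Put $s=S(u_0)$. Substituting $y=q^b$ gives
$$h(u_0+rb)=\int y^r\,\nu(dy)\qquad(r\ge0)$$
for a signed measure $\nu$ on $[0,1]$ with $\|\nu\|\le S(u_0)+\tilde S(u_0)\le3s+2\xi$.

*All mixtures.* We use the Chebyshev approximation of a monomial, as in [14]. Let $Z$ be a sum of $n$ independent signs, and let $\mathsf T_r$ be the Chebyshev polynomials. Then $y^n=\mathbb E\,\mathsf T_{|Z|}(y)$. Keeping only the terms with $|Z|\le J$ changes this by at most $2e^{-J^2/(2n)}\le2e^{-J\epsilon/16}$ on $[0,1]$. The absolute coefficients of the resulting polynomial sum to at most $3^J$, by the Chebyshev recurrence. Hence, by (6),
$$|h(u)|\le2e^{-J\epsilon/16}(3s+2\xi)+3^J\big(2\sqrt{\xi s}+\xi\big).$$

Take $J=\lceil16\epsilon^{-1}\ln(24/\epsilon^2)\rceil$. By the AM–GM inequality, the right side is at most $\epsilon^2s/2+(1/\epsilon)^{C/\epsilon}\xi$. Since $s\le d(u)/u_0\le2d(u)/(\epsilon u)$, the claim follows.

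*Finite mixtures.* Take $J=2K-1$. Then $\nu$ is supported on points $y_0,\dots,y_J\in[0,1]$, with repetition allowed. Choose $y_0=q_0^b$, where $q_0$ is the smallest atom of the true mixing measure. Put $\Sigma=\sum_{a=0}^{n-1}y_0^a\in[1,n]$.

At these points, Newton's interpolation formula gives
$$y^n=\sum_{r=0}^Je_r\prod_{a<r}(y-y_a),$$
where $e_r$ is the sum of all monomials of degree $n-r$ in $y_0,\dots,y_r$. We have $e_0\le1$. For $r\ge1$, grouping by the power of $y_0$ gives $e_r\le\Sigma n^{r-1}$. The absolute coefficients of the $r$-th product sum to at most $2^r$. Therefore
$$|h(u)|\le2^{J+1}n^{J-1}\,\Sigma\max_{r\le J}|h(u_0+rb)|.\tag{7}$$

Two estimates cancel the factor $\Sigma$. First, $\tau\le8Kb$, so
$$1-S(\tau)\le1-y_0^{8K}\le8K(1-y_0)\le8K/\Sigma.$$
Second, $S(u_0+ab)\ge sy_0^a$ and $u_0\ge b$, so $d(u)\ge bs\Sigma$. At the points $u_0+rb$ with $r\le J$, these give
$$\Sigma^2\min(S,1-S)\le2\Sigma^2s\,(1-S(\tau))\le\frac{16K\,d(u)}b\le C_K\frac{d(u)}{\epsilon u}.$$
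Combining this with (6) and (7),
$$|h(u)|\le C_K\epsilon^{1-J}\Big(\sqrt{\frac{\xi\,d(u)}{\epsilon u}}+\frac\xi\epsilon\Big)\le\epsilon\frac{d(u)}u+C_K\epsilon^{-2J}\xi.$$
Since $2J=4K-2$, the claim follows. ∎

### H. Proof of Lemma 7

*Side customers.* For a feasible plan, let $Y_{\rm I}$ and $Y_{\rm II}$ be the expected numbers served with each option, and let $Y$ be their sum. Let $z$ be the load on resource 3. The usage rate of resource 3 in period $s$ is $z(s)-(1-1/t)z(s-1)$. Summing gives
$$Y=z(t)+\frac1t\sum_{s<t}z(s)\le2c.\tag{8}$$

We have $c/t\le\epsilon/400$. So a plan can raise $z$ to $c$ within $\lceil4c\rceil$ periods and keep it there. That plan serves $Y^*\ge2c-5c^2/t$ side customers. The main customers pay at most $c$ in expectation. Hence $c\le(1-\epsilon/2)Y^*\le V\le3c$.

*Fast laws.* A plan can serve all main customers and use option II, so $V\ge c+(1-\epsilon/2)Y^*$. For any policy, resource 2 limits the expected main reward to $c-\epsilon Y_{\rm I}$. Therefore
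$$\mathbb ER\le c+(1-\epsilon/2)Y-\tfrac\epsilon2Y_{\rm I}.$$
Here we call option I *wrong*.

*Slow laws.* Put $\rho=c/\theta$. Let $r(s)$ be the rate at which a plan rejects main customers, and let $\bar r=\sum_sr(s)$. The constraint on resource 1 reads $(r*S)(s)\ge\rho(d(s)-\theta)$.

Taking $s=t$ gives $\bar r\ge\rho(d(t)-\theta)$. Summing over $s$ and using $d(s)\ge s\,d(t)/t$ gives
$$\bar r\,d(t)\ge\rho\sum_{s\le t}\Big(\frac std(t)-\theta\Big)^+\ge\frac{\rho\,t\,d(t)}2\Big(1-\frac\theta{d(t)}\Big)^2.$$
Under either definition of slow, $\bar r\ge2\epsilon\rho t$.

So the largest main reward $\Lambda$ that resource 1 allows is at most $(1-2\epsilon)c$. This leaves enough of resource 2 to use option I throughout. Therefore
$$V\ge\Lambda+Y^*,\qquad\mathbb ER\le\Lambda+Y-\tfrac\epsilon2Y_{\rm II}.$$
Here we call option II wrong.

*The test.* Let $n_{\rm w}$ and $n_{\rm r}$ count the uses of the wrong and the right option in the first $\tau$ periods. During these periods, resource 3 holds at most $\min(c,n_{\rm w}+n_{\rm r})$. So (8) gives $2c-Y\ge\epsilon\,\mathbb E(c-n_{\rm w}-n_{\rm r})^+$. For both fast and slow laws,
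$$V-\mathbb ER+\frac{5c^2}t\ge\frac\epsilon2\,\mathbb E\big[(c-n_{\rm w}-n_{\rm r})^++n_{\rm w}\big]\ge\frac{\epsilon c}4\Pr(n_{\rm w}\ge n_{\rm r}).$$
If the loss is at most $\epsilon/400$, the left side is at most $\epsilon c/50$. Then $\Pr(n_{\rm w}\ge n_{\rm r})\le0.08$.

The test simulates the policy for $\tau$ periods and answers "fast" if option II was used more often than option I. It needs one censored duration for each main customer. By Markov's inequality, it runs out of data with probability at most $0.1$, in which case it answers arbitrarily. ∎

### I. Proof of Theorem 1(b)

Fix $N\le\tau$. Let $g=\Theta(\ln T)$ and $\theta_0=\lceil10gc\tau/N\rceil\ge2c$. For each $t\in(\tau,T]$ and each integer $\theta\in[\theta_0,t]$, the $N$ samples suffice for $g$ independent runs of the test in Lemma 7. Take the majority. With probability at least $0.9$, the majority is correct for all pairs $(t,\theta)$ at which the law is fast or slow.

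Let $\tilde d(t)$ be the least $\theta$ declared fast, or $t$ if there is none. On the event above,
$$(1-2\sqrt\epsilon)\,d(t)\le\tilde d(t)\le\max(\theta_0,\lceil d(t)\rceil).$$
So $|\tilde d(t)-d(t)|\le2\sqrt\epsilon\,d(t)+\theta_0$.

Fix $u\in(\tau,T)$, and put $v=\lceil\epsilon^{1/4}u\rceil\le2\epsilon^{1/4}u\le u/2$. With $u'=\max(\tau,u-v)$, regularity gives
$$0\le S(u')-S(u)\le8B\epsilon^{1/4}d(u)/u.\tag{9}$$

If $u-v>\tau$, output $(\tilde d(u)-\tilde d(u-v))/v$. The same quotient formed from $d$ lies in $[S(u),S(u')]$. So the error is at most the bound in (9) plus
$$\frac{4\sqrt\epsilon\,d(u)+2\theta_0}v\le4\epsilon^{1/4}\frac{d(u)}u+\frac{40gc}{\epsilon^{1/4}N}.$$

Otherwise, output the empirical value $\bar S(\tau)$. By (3), with probability at least $3/4$ it is within $\epsilon^{1/4}S(\tau)+C\epsilon^{-1/4}/N$ of $S(\tau)$. In this case $S(\tau)\le2d(u)/u$, and (9) finishes the proof. ∎

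### J. Proof of Lemma 8

The resource has capacity $c$, and each accepted customer takes one unit. High fares pay $1$ and arrive with probability $\rho=c/d^+(T)$. Low fares pay $1/8$ and arrive with probability
$$\rho'=c/d^-(T)-\rho\ge c\zeta/T.$$
Then $\rho+\rho'\le4c/T\le1$, and $c\le V\le4c$ under both laws. Let $Y^\pm$ be the expected number of low fares accepted in the first $n$ periods under $S^\pm$.

Under $S^-$, a plan can accept everyone. So the regret is at least $(\rho'n-Y^-)/8$.

Under $S^+$, accepting all high fares is feasible and makes the load at time $T$ exactly $c$. Since $S^+\ge1/4$, the expected number of rejected high fares is at least a quarter of the expected number of accepted low fares. So the regret is at least $Y^+/8$.

Couple the two runs with the same arrivals, the same internal randomness, and optimally coupled copies of $\min(D,n+1)$. Before the arrival in any period $s\le n$, the runs have diverged with probability at most $(\rho+\rho')n/(8c)\le1/2$. This event is independent of that arrival, so $Y^--Y^+\le\rho'n/2$.

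The two regrets therefore sum to at least $\rho'n/16$. Dividing the larger one by $4c$ proves the lemma. ∎

### K. Proof of Theorem 2

The upper bounds follow from Theorem 1(a), with $\delta=\epsilon$ and $B=2$, and from Lemma 6. The conditions on $T$ in that lemma hold because $T\ge\gamma$. For the lower bounds, take $c=\gamma$.

*(i)* We match moments, a standard device for finite mixtures [15]. Start from a probability measure $\mu_0$ with $K$ distinct atoms in $(1,2)$. The map from weights and atoms to the moments of orders $0,\dots,2K-1$ has a nonsingular Jacobian. This is because a polynomial of degree below $2K$ with $K$ double roots is zero.

By the inverse function theorem, there is a smooth path $\mu_\alpha$ of such measures, for small $\alpha\ge0$, with two properties. The moments up to order $2K-2$ are constant, and the next moment has derivative $-1$.

For smooth $f$, the derivative of $\int f\,d\mu_\alpha$ depends only on $f$ and $f'$ at the atoms. We may therefore replace $f$ by its Hermite interpolant. The mean value theorem for divided differences then gives
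$$\frac{\partial}{\partial\alpha}\int f\,d\mu_\alpha=-\frac{f^{(2K-1)}(\lambda^*)}{(2K-1)!}\qquad\text{for some }\lambda^*\in(1,2).\tag{10}$$

Put $S_\alpha(u)=\int e^{-\lambda u/T}\mu_\alpha(d\lambda)\in\mathcal M_K$. By (10), $\partial_\alpha S_\alpha(u)$ is positive and of order $(u/T)^{2K-1}$ for $1\le u\le T$. Hence $d_\alpha(T)-d_0(T)\ge\alpha T/C_K$.

Let $\epsilon=a_K\gamma^{-1/(4K)}$ for a small constant $a_K>0$, and let $\alpha=2C_K\epsilon$. Take $t=T$ and $\theta=d_0(T)\ge e^{-2}T$. Then $S_0$ is fast and $S_\alpha$ is slow. The conditions of Lemma 7 hold for large $\gamma$.

Next apply (10) to $f(\lambda)=e^{-\lambda(u-1)/T}-e^{-\lambda u/T}$. For $u\le\tau$, the two laws give the event $\{D=u\}$ probabilities that differ by at most $C_K\alpha\epsilon^{2K-2}/T$. Each of these probabilities is at least $e^{-2}/T$. The probabilities of $\{D>\tau\}$ differ by at most $C_K\alpha\epsilon^{2K-1}$, and each is at least $e^{-2}$. So the $\chi^2$ divergence between the censored laws is at most $C_K\epsilon^{4K-1}$.

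The test in Lemma 7 reads $O(\epsilon\gamma)$ samples. Their total Kullback–Leibler divergence is at most $C_K\gamma\epsilon^{4K}=C_Ka_K^{4K}$. For small $a_K$, Pinsker's inequality rules out a test with both errors at most $1/5$. So every policy has loss above $\epsilon/400$ under one of the two laws.

*(ii)* For $\beta\in[3/4,1)$, let $\varphi(z)=\exp(-z^{-\beta})$ on the right half-plane. Put $\omega=\cos(\beta\pi/2)\ge1-\beta$. Then
$$|\varphi(z)|\le e^{-\omega|z|^{-\beta}},\qquad|\varphi(z)-1|\le\min(2,|z|^{-\beta}).$$
So $\varphi-1$ has norm $O(1)$ in the Hardy space of the half-plane. By the Paley–Wiener theorem, it is the Laplace transform of a real function $\psi\in L^2(0,\infty)$ with $\|\psi\|_2=O(1)$.

The boundary function $y\mapsto\varphi(iy)$ is continuously differentiable. Its derivative is bounded in modulus by $|y|^{-1-\beta}e^{-\omega|y|^{-\beta}}$. By Plancherel's theorem and the substitution $s=|y|^{-\beta}$,
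$$\|\lambda\psi(\lambda)\|_2^2\le C\int_0^\infty s^{1+1/\beta}e^{-2\omega s}\,ds\le C\omega^{-4}.$$
Applying Cauchy–Schwarz on each side of $\lambda=\omega^{-2}$ gives $\|\psi\|_1\le C/\omega$.

Let $\nu$ be the unit mass at $0$ plus $\psi(\lambda)\,d\lambda$. Its Laplace transform is $\varphi$, its total mass is $\varphi(0+)=0$, and $1\le\|\nu\|\le C/(1-\beta)$. Its positive and negative parts $\nu^\pm$ therefore each have mass $\|\nu\|/2$. Define
$$S^\pm(u)=\frac12+\frac1{\|\nu\|}\int e^{-\lambda u/T}\,\nu^\pm(d\lambda).$$
Both laws lie in $\mathcal M_\infty$, and $S^+(u)-S^-(u)=\varphi(u/T)/\|\nu\|$. So we may take $\zeta=(1-\beta)/C$ in Lemma 8.

The difference $S^+-S^-$ increases from $0$. Hence the total variation distance between the laws of $\min(D,n+1)$ equals $S^+(n)-S^-(n)$, which is at most $\varphi(n/T)$.

Put $a=\ln(8\gamma)$, $\beta=1-1/\ln a$ and $n=\lfloor T/(4a)\rfloor$. Then $(4a)^\beta=4^\beta a/e\ge a$, so $\varphi(n/T)\le1/(8\gamma)$. Lemma 8 gives loss at least $1/(Ca\ln a)$.

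*(iii)* Let $n=\lfloor T/2\rfloor$, $S^-(u)=(1-1/T)^u$ and $S^+(u)=S^-(\min(u,n))$. Both laws lie in $\mathcal D$ and are at least $1/4$ on $[0,T]$. They give $\min(D,n+1)$ the same law, and $d^+(T)-d^-(T)\ge T/C$. Lemma 8 gives loss at least $1/C$. ∎

## References

[1] X. Zhang and W. C. Cheung, "Online stochastic allocation of reusable resources," arXiv:2308.00281, 2023.

[2] N. R. Devanur, K. Jain, B. Sivan and C. A. Wilkens, "Near optimal online algorithms and fast approximation algorithms for resource allocation problems," *Journal of the ACM*, 2019.

[3] E. Cortez et al., "Resource Central: Understanding and predicting workloads for improved resource management in large cloud platforms," *SOSP*, 2017.

[4] Y. Feng, R. Niazadeh and A. Saberi, "Near-optimal Bayesian online assortment of reusable resources," *EC*, 2022.

[5] T. Kesselheim and A. Tönnis, "Think eternally: Improved algorithms for the temp secretary problem and extensions," arXiv:1606.06926, 2016.

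[6] X. Zhang and W. C. Cheung, "Online resource allocation for reusable resources," arXiv:2212.02855, 2022.

[7] H. Jia, C. Shi and S. Shen, "Online learning and pricing for service systems with reusable resources," *Operations Research*, 2024.

[8] X.-Y. Gong, V. Goyal, G. Iyengar, D. Simchi-Levi, R. Udwani and S. Wang, "Online assortment optimization with reusable resources," *Management Science*, 2022.

[9] X. Bei, Z. G. Tang and W. Wu, "Beating one half for online bipartite matching with reusable resources," arXiv:2610.01993, 2026.

[10] H. J. Brown and Y. Grabovsky, "On feasibility of extrapolation of completely monotone functions," arXiv:2401.15178, 2024.

[11] A. Orlitsky, A. T. Suresh and Y. Wu, "Optimal prediction of the number of unseen species," *PNAS*, 2016.

[12] A. Feldmann and W. Whitt, "Fitting mixtures of exponentials to long-tail distributions to analyze network performance models," *Performance Evaluation*, 1998.

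[13] B. Awerbuch, Y. Azar and S. Plotkin, "Throughput-competitive on-line routing," *FOCS*, 1993.

[14] S. Sachdeva and N. K. Vishnoi, "Faster algorithms via approximation theory," *Foundations and Trends in Theoretical Computer Science*, 2014.

[15] P. Heinrich and J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Annals of Statistics*, 2018.
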